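# Learning Latent Trees from the Chow-Liu Tree: Sharp Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLGrouping algorithm of Choi, Tan, Anandkumar and Willsky learns a latent tree by computing the Chow-Liu tree of the $m$ observed variables and expanding it locally. It was stated to be consistent, with sample complexity $O(\log m)$ at bounded effective depth. We show that both statements fail, and we find the correct rates for Gaussian models. On a hidden Markov model with random edge lengths in $[l,u]$, CLGrouping with error-free local steps needs $O(\log m)$ samples if $u<3l$ and $\Theta(m^2)$ samples if $u>3l$. The second case includes the parameter distribution of the original experiments, and the lower bound holds for every reliable pairwise edge weight. If the second stage may use all distances within $w$ hops of the Chow-Liu tree, the best possible sample complexity is $\Theta(m^{2/(w-1)})$. A correction of the weights computed from triples of variables restores $O(\log m)$.

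**Keywords:** Latent Tree Models, Chow-Liu Tree, Structure Learning, Lower Bounds

## 1 Introduction

A tree model without hidden variables can be learned from logarithmically many samples by scoring each pair of variables and taking an optimal spanning tree. Choi et al. (2011) showed that this Chow-Liu tree remains useful when some variables are hidden. With exact distances, it is a contraction of the latent tree, in which each hidden node is merged into its closest observed node, called its *surrogate*. Their main algorithm, CLGrouping, undoes the contraction one neighborhood at a time.

Their Theorem 12 carries this over to samples, asserting consistency and logarithmic sample complexity. The proof invokes a guarantee for the Chow-Liu algorithm on tree-structured distributions. However, the observed variables alone are not tree-structured, and a hidden node may have two almost equally close observed nodes. Sampling noise can then resolve the same near-tie differently for different edges. This paper determines the cost of that effect.

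We make three contributions. Firstly, we show that CLGrouping is inconsistent, and that it needs order $m^2$ samples on a hidden Markov model (HMM) whose parameters are random and so have no exact ties. No edge weight that looks at two variables at a time, and orders clearly different distances correctly, can do better. Secondly, we find the exact benefit of larger neighborhoods: windows of $w$ hops give sample complexity $\Theta(m^{2/(w-1)})$. This lower bound covers every second stage that uses such windows. Thirdly, we give a small change to the first stage that achieves $O(\log m)$ for all parameters.

### 1.1 Related Work

The observation that ties can break CLGrouping is due to Kalaghatgi and Lengauer (2017). They showed that, for exact distances, some minimum spanning trees fail to correspond to the latent tree, and they repaired this by breaking ties with a vertex order. Theorem 5 shows that such rules do not recover a logarithmic rate from samples.

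Zhang and Tan (2021) gave a finite-sample upper bound for CLGrouping. It depends on a separation parameter, the contrastive distance, which ensures that the population Chow-Liu tree is recovered. Such a bound does not say whether small separations harm the final output, since many different spanning trees lead to the correct latent tree. We show that they do, and by how much.

Our lower bounds concern the two-stage design and not the learning problem itself. Other distance methods need only $O(\log m)$ samples at bounded depth (Erdős et al., 1999; Daskalakis et al., 2011). The algorithm in Section 4.1 adapts from Daskalakis et al. the idea of finding splits along a short path and extending them by connectivity. Dress et al. (2012) study which sets of exact distances determine a tree. Random shifts of distances, which we use in Section 5, are a known tool in graph decomposition (Miller et al., 2013).

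### 1.2 Paper Organization

Section 2 sets up the model. Section 3 analyzes CLGrouping, Section 4 treats larger windows, and Section 5 gives the repair. Section 6 concludes. All proofs are in the Appendix.

## 2 Latent Trees and Scaffolds

### 2.1 Models

A latent tree $T$ has a set $V$ of $m$ observed nodes, and each of its hidden nodes has degree at least three. Each edge divides $V$ into two nonempty parts, called its *split*. The splits determine $T$ (Buneman, 1971). Let $\mathcal T(\Delta,\delta)$ be the set of latent trees with maximum degree at most $\Delta$ and effective depth at most $\delta$. The second condition means that every hidden node is within $\delta$ hops of $V$.

Edges have lengths in $[l,u]$, where $0<l<u$. The information distance $d_{ij}$, also written $d(i,j)$, is the length of the path from $i$ to $j$. The variables are centered Gaussians with unit variances and correlations $e^{-d_{ij}}$.

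We say that $T$ has *random lengths* if its edge lengths are i.i.d. with a density between $1/M$ and $M$ on $[l,u]$. Probabilities then refer to both the lengths and the samples. The experiments of Choi et al. draw edge correlations uniformly from $[0.2,0.8]$. This is a case of random lengths with $u/l\approx7.2$.

The *HMM* is a path of $m-2$ hidden nodes, with one observed leaf at each node and a second leaf at each end.

The positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $l,u,M,\Delta,\delta$ and the window size $w\ge2$. Outside the discussion of windows, take $w=2$.

### 2.2 Estimated Distances

Let $\mathbf x_i\in\mathbb R^n$ be the column of $n$ samples at node $i$, and put
$$\hat\rho_{ij}=\frac{\langle \mathbf x_i,\mathbf x_j\rangle}{\|\mathbf x_i\|\,\|\mathbf x_j\|},\qquad \hat d_{ij}=-\log|\hat\rho_{ij}|,\qquad \hat\Phi_{ijk}=\hat d_{ik}-\hat d_{jk}.$$
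The *Chow-Liu tree* $\hat S$ is the minimum spanning tree (MST) of $V$ under $\hat d$. Ties in every MST are broken by a fixed order on pairs.

Set $D_0=(2\delta+1)u$, $D_1=D_0+2l$ and $D=(w+4)D_1$. Define the truncated error
$$e_{ij}=|\min(\hat d_{ij},D)-\min(d_{ij},D)|.$$
The map $\rho\mapsto\min(-\log|\rho|,D)$ is Lipschitz. Hence Bernstein's inequality gives, for any fixed lengths,
$$\Pr(e_{ij}\ge s)\le Ce^{-cns^2}\qquad(s>0).\tag{1}$$
For $\epsilon\le l/8$, let $\mathcal G(\epsilon)$ be the event that $e_{ij}\le\epsilon$ for all $i,j\in V$. It fails with probability at most $Cm^2e^{-cn\epsilon^2}$. On this event, $|\hat d_{ij}-d_{ij}|=e_{ij}$ whenever $d_{ij}\le D-l$.

### 2.3 Scaffolds

We call the spanning tree on $V$ produced by a first stage its *scaffold*.

**Definition 1 (Route, Contraction, Width)** Let $S$ be a scaffold.

- The *route* of an edge $pq$ of $S$ is the path from $p$ to $q$ in $T$.
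- $S$ is a *contraction* of $T$ if it results from partitioning $T$ into connected cells, each with one observed node, and shrinking the cells.
- $S$ has *width at most $w$* if, whenever two of its routes share an edge, all their endpoints are within $w$ hops of each other in $S$.

Every edge of $T$ lies on some route, because $S$ is connected.

## 3 The Sample Complexity of CLGrouping

### 3.1 Crossings

A *grouping procedure* starts from a scaffold and visits observed nodes in any order, each at most once. On visiting $i$, it makes a *local call*. The call replaces the star formed by $i$ and its current neighbors with a tree on those nodes and possibly new hidden nodes. The procedure may contract edges between hidden nodes at any time, and arbitrary edges at the end. Both versions of CLGrouping have this form: CLRG uses recursive grouping for its calls, and CLNJ uses neighbor joining.

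A call is *exact* if it returns the true latent subtree spanned by its inputs. The proof of Theorem 10 of Choi et al. shows that CLGrouping with exact calls returns $T$ whenever the scaffold is a contraction.

Our lower bound asks much less of the calls:

**(L)** In each call, every observed neighbor of the visited node is a leaf of the inserted tree.

When all observed nodes are leaves of $T$, as in the HMM, a call can violate (L) only by returning a wrong answer. Some such condition is needed. Otherwise the calls could pass all their inputs along to one final node and solve the whole problem there.

A scaffold has a *crossing* if it contains disjoint edges $xz$ and $yz'$ while an edge of $T$ separates $\{x,y\}$ from $\{z,z'\}$.

**Lemma 2 (Crossings Are Permanent)** *If the scaffold has a crossing, no run of a grouping procedure that obeys (L) returns $T$. This holds even if the procedure knows $T$.*

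### 3.2 An Example with Four Observed Nodes

Take adjacent hidden nodes $h,h'$. Attach leaves $x,y$ to $h$ and leaves $z,z'$ to $h'$. Give the edges $hx$, $hy$, $hh'$ correlation $0.8$, and the other two edges correlation $0.2$. Thus $l=-\log 0.8$.

Both $z$ and $z'$ are closer to $x$ and $y$ than to each other, and neither has a reason to prefer $x$ to $y$. Noise makes their two choices almost independently. When the choices differ, the Chow-Liu tree has a crossing.

**Proposition 3 (Inconsistency)** *In this example, the sample-based CLRG and CLNJ algorithms of Choi et al. return a wrong tree with probability greater than $0.49$ for all large $n$. This holds for any parent-test threshold below $2l$, any contraction threshold below $l$, and any distance cutoff exceeding the distances in the model.*

These conditions on the thresholds only ensure that a local call recognizes a star with three leaves. The proof is in Appendix A.3.

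### 3.3 Hidden Markov Models

One might hope that generic parameters, or better edge weights, remove the problem. To address both possibilities, suppose that $u>3l$ and put $\gamma=(u-3l)/8$.

**Definition 4 (Reliable Pairwise Score)** A *pairwise score* gives each pair a weight $s_{ij}=f_{ij}(\mathbf x_i,\mathbf x_j)$, where the $f_{ij}$ are arbitrary measurable functions. It is *$\eta$-reliable* if, for every choice of lengths in $[l,u]$, the following holds with probability at least $1-\eta$:
$$s_{ij}<s_{ik}\quad\text{for all distinct } i,j,k \text{ with } d_{ij}\le3u \text{ and } d_{ik}\ge d_{ij}+\gamma .$$

By (1), the Chow-Liu score $\hat d_{ij}$ is reliable with $\eta=Cm^2e^{-cn}$. It stays so under any rounding or perturbation of size at most $\gamma/4$, and under any tie-breaking order. Reliability excludes rules that ignore the data, such as always returning the same star.

**Theorem 5 (Sample Complexity of CLGrouping on the HMM)** *Let $T$ be the HMM with $m\ge8$ and random lengths.*

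*(i) Let $u>3l$, and let the scaffold be the MST of an $\eta$-reliable pairwise score with $\eta\le1/16$. The probability that a grouping procedure obeys (L) and returns $T$ is at most*
$$\eta+\exp(-cm/\sqrt n).$$

*(ii) For all $l<u$, the Chow-Liu tree fails to be a contraction with probability at most $Cm/\sqrt n$.*

*(iii) If $u<3l$, it fails to be a contraction with probability at most $C\sqrt{\log(mn)/n}$.*

Thus the sample complexity of CLGrouping with exact calls jumps from $O(\log m)$ to $\Theta(m^2)$ as $u/l$ passes $3$. For $u>3l$ and $n\ge C\log m$, its error probability has order $\min\{1,m/\sqrt n\}$.

To prove (i), we slide a hidden node along the path between $x$ and $y$. This leaves the joint law of $x$ and $y$ unchanged, but any reliable score must change the preference of $z$ somewhere along the way. The change occupies an interval of length at least $c/\sqrt n$. On that interval the choice depends on noise at $z$, which $z'$ cannot reproduce. The details are in Appendix A.4.

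## 4 Grouping over Larger Windows

The neighborhoods from which CLGrouping starts have diameter two, so a natural remedy is to enlarge them. We call an algorithm *$w$-local* if its output is a possibly randomized function of $\hat S$ and of the estimates $\hat d_{ij}$ for pairs within $w$ hops in $\hat S$. We put no limit on its running time.

### 4.1 The Window Splitting Algorithm

For each edge $pq$ of a scaffold $S$, do the following.

1. Let $U$ be the set of nodes within $w$ hops of both $p$ and $q$ in $S$.
2. Give each $v\in U$ the value $\hat\Phi_{pqv}$, with $\hat d_{vv}=0$.
3. Give each other node the value of the node of $U$ closest to it in $S$.
4. Sort the values. At each gap larger than $l$, record the split of $V$ into the nodes below and above the gap.

Finally, return the latent tree with the recorded splits, if there is one.

**Lemma 6 (Correctness of Window Splitting)** *Suppose that $S$ has width at most $w$, and that $|\hat d_{ij}-d_{ij}|\le l/8$ for all pairs within $w$ hops in $S$. Then window splitting returns $T$.*

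### 4.2 Near-Ties and Width

For later use, we allow *offsets* $\varphi_i\in[0,l/2]$. Let $S_\varphi$ be the MST for the weights $\hat d_{ij}+\varphi_i+\varphi_j$. Zero offsets give $\hat S$.

For each node $h$ of $T$ and each $v\in V$, let $r_h(v)=d(h,v)+\varphi_v$. Let $\Gamma_h$ be the difference between the $w$-th smallest and the smallest value of $r_h$, capped at $l/2$. (If $m<w$, set $\Gamma_h=l/2$.) A small $\Gamma_h$ means that $w$ nodes nearly tie to be the surrogate of $h$. For observed $h$ we have $\Gamma_h=l/2$.

Let $\epsilon_h$ be the largest $e_{ij}$ over observed nodes $i,j$ within distance $2D_1$ of $h$.

**Lemma 7 (Near-Ties Control the Width)** *On $\mathcal G(l/8)$, every edge $pq$ of $S_\varphi$ has $d_{pq}\le D_1$. If also $\Gamma_h>2^{w+1}\epsilon_h$ for every node $h$, then $S_\varphi$ has width at most $w$. For $w=2$, it is then a contraction of $T$.*

### 4.3 The Trade-off between Window Size and Sample Size

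A near-tie among $w$ nodes requires $w-1$ coincidences, each at scale $n^{-1/2}$. The next theorem shows that these events determine the error probability up to constants.

**Theorem 8 (Sample Complexity of $w$-Local Algorithms)** *Fix $w\ge2$ and consider random lengths.*

*(i) For every $T\in\mathcal T(\Delta,\delta)$, window splitting on $\hat S$ errs with probability at most $Cm\,n^{-(w-1)/2}$.*

*(ii) Let $u>3l$ and $m\ge3w+2$. For every $w$-local algorithm, there is a tree $T\in\mathcal T(w+2,1)$ that it returns with probability at most*
$$Cm^2e^{-cn}+\exp\big(-cm\,n^{-(w-1)/2}\big).$$
*This holds even if the algorithm is also given the exact distances of all pairs within $w$ hops in $\hat S$.*

Suppose that $u>3l$, $\Delta\ge w+2$, $\delta\ge1$ and $n\ge C\log m$. Then the minimax error probability of $w$-local algorithms has order $\min\{1,m\,n^{-(w-1)/2}\}$, and their sample complexity is
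$$\Theta\big(m^{2/(w-1)}\big).$$
Windows of two, three and five hops need order $m^2$, $m$ and $\sqrt m$ samples, respectively.

## 5 Restoring Logarithmic Sample Complexity

We now allow arbitrary lengths in $[l,u]$ and consider two ways to choose the offsets.

*Random offsets* are drawn independently and uniformly from $[0,\varphi_0]$, for a fixed $0<\varphi_0\le l/2$.

*Greedy offsets* are computed from the data, with $w=2$. Let $K=\Delta^{1+D/l}$, which bounds the number of nodes within distance $D$ of any node, and put $\lambda=l/(8K^2)$. Call a triple $(i,j,k)$ of distinct observed nodes *close* if $\hat d_{ik},\hat d_{jk}\le2D_1+l$. For $i=1,\dots,m$ in turn, choose $\varphi_i\in[0,l/2]$ so that
$$|\hat\Phi_{ijk}+\varphi_i-\varphi_j|\ge\lambda\quad\text{for all close triples }(i,j,k)\text{ with }j<i.\tag{2}$$

**Theorem 9 (Sample Complexity with Offsets)** *Let $T\in\mathcal T(\Delta,\delta)$ have arbitrary lengths in $[l,u]$.*

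*(i) With random offsets, window splitting on $S_\varphi$ errs with probability at most $Cm\,n^{-(w-1)/2}$. Moreover, $S_\varphi$ fails to be a contraction with probability at most $Cm/\sqrt n$.*

*(ii) With probability at least $1-Cm^2e^{-cn}$, greedy offsets exist and can be found from $\hat d$ in time $O(m^2)$, the scaffold $S_\varphi$ is a contraction, and window splitting with $w=2$ returns $T$.*

For $u>3l$ and $\varphi_0\le\gamma/2$, every realization of the random offsets gives a reliable pairwise score. By Theorem 5(i), their $m^2$ rate for grouping is therefore optimal among such scores. Greedy offsets escape the lower bound because they use triples.

## 6 Conclusion

The empirical Chow-Liu tree is a less stable guide to a latent tree than its population version suggests. Grouping on a spanning tree built from reliable pairwise weights requires order $m^2$ samples. Larger windows reduce the exponent to exactly $2/(w-1)$, while separating the near-ties beforehand gives $O(\log m)$.

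Our results are for Gaussian models and concern orders of growth. They do not dispute the experimental accuracy that Choi et al. report for about 80 observed variables. We proved the lower bound for $w>2$ only for the Chow-Liu weights, and we leave open whether another pairwise score can improve that exponent.

## Appendix A. Proofs

### A.1 Tools

We use three published results.

**(T1)** (Gebelein, 1941; the vector form follows from the Hermite expansion.) Let $U,U'$ be jointly Gaussian standard vectors with cross-covariance $rI$. Square-integrable functions of $U$ and of $U'$ have correlation at most $|r|$ in absolute value.

**(T2)** (Chen et al., 2015, Theorem 1.) Let $(U_1,\dots,U_J)$ be a centered Gaussian vector whose covariance satisfies $\Sigma\preceq p\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{JJ})$. Then $\mathbb E\prod_i f_i(U_i)\le\prod_i(\mathbb E f_i(U_i)^p)^{1/p}$ for all nonnegative measurable $f_i$.

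**(T3)** (See Bubeck et al., 2016.) Let $G$ be a Wishart matrix of fixed dimension, with $n$ degrees of freedom and identity covariance. As $n\to\infty$, $\sqrt n(G/n-I)$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices.

**Lemma 10 (Decoupling)** *Let $T_1,\dots,T_J$ be disjoint subtrees of $T$, with $T_i$ and $T_j$ at least $|i-j|$ hops apart. Suppose that their shapes and lengths are independent across $i$. Let $F_i\in[0,1]$ depend only on the shape, lengths and columns of $T_i$. Then*
$$\mathbb E\prod_i(1-F_i)\le\exp\Big(-\tanh(l/2)\sum_i\mathbb EF_i\Big).$$

*Proof.* Condition on the weighted tree. Let $L_i$ be a linear form in the variables of $T_i$, and let $a\in T_i$, $a'\in T_j$ be the closest pair of nodes. Then
$$\mathrm{Cov}(L_i,L_j)=\mathrm{Cov}(L_i,X_a)\,e^{-d(a,a')}\,\mathrm{Cov}(X_{a'},L_j).$$
So $L_i$ and $L_j$ have correlation at most $e^{-l|i-j|}$ in absolute value. It follows that $\mathrm{Var}\sum_iL_i\le p\sum_i\mathrm{Var}L_i$, where $p=\sum_{k\in\mathbb Z}e^{-l|k|}=\coth(l/2)$.

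This is the hypothesis of (T2), and it passes to $n$ independent samples. The conditional expectation of the product is therefore at most $\prod_i(1-\mathbb E[F_i\mid T_i])^{1/p}$. Average using independence and Jensen's inequality, and apply $1-x\le e^{-x}$. ∎

We also use the following criterion.

**(★)** Suppose that a map $v$ from the nodes of $T$ to $V$ fixes $V$ and has connected fibers. Suppose also that every route of $S$ containing a node $h$ has $v(h)$ as an endpoint. Then $S$ is a contraction.

Indeed, an edge $hh'$ between two fibers lies on some route, whose endpoints must be $v(h)$ and $v(h')$. So $S$ contains the contracted tree, and hence equals it.

### A.2 Proof of Lemma 2: Crossings Are Permanent

The *branches* at an observed node $k$ are the sets of observed nodes in the components of the current tree with $k$ removed.

A visit to $i\ne k$ does not change these branches. If $k$ is not a neighbor of $i$, the call takes place inside one component. If $k$ is a neighbor, (L) makes it a leaf of the inserted tree, so the component containing $i$ stays connected. Contractions between hidden nodes do not change the branches either. Hence, when $k$ is visited, its branches are those it had in the scaffold.

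At least one of the edges $xz$, $yz'$ avoids $k$, so the endpoints of that edge lie in one branch. An edge inserted at this visit never divides a branch. It therefore cannot separate $\{x,y\}$ from $\{z,z'\}$.

The scaffold has no such edge either, since that edge would have to equal both $xz$ and $yz'$. Retained edges keep their splits, and contractions create no splits. Thus the output lacks a split of $T$. ∎

### A.3 Proof of Proposition 3: Inconsistency

We have $\rho_{xy}=0.64$ and $\rho_{zz'}=0.04$. The other four correlations equal $\rho=0.128$. With probability tending to one, $\hat S$ consists of $xy$ and one edge from each of $z,z'$ to $\{x,y\}$.

By the delta method, $\hat\rho_{zx}-\hat\rho_{zy}$ equals, up to $o_p(n^{-1/2})$, the sample mean of
$$(X_x-X_y)\Big(X_z-\tfrac\rho2(X_x+X_y)\Big).$$
The same holds for $z'$. The factor $X_x-X_y$ is independent of $(X_z,X_{z'},X_x+X_y)$. So the two differences, scaled by $\sqrt n$, converge to centered Gaussians with correlation
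$$r=\frac{0.04-\kappa}{1-\kappa}<0.022,\qquad\text{where }\kappa=\frac{\rho^2(3-0.64)}2.$$
Their signs differ with limiting probability $\arccos(r)/\pi>0.49$.

In that case we may assume by symmetry that $\hat S$ is the path $z,x,y,z'$ and that $x$ is visited first. On the inputs $z,x,y$, each parent-test statistic $\hat d_{ik}+\hat d_{kj}-\hat d_{ij}$ converges to a value of at least $2l$. Each estimated edge length of their star converges to a value of at least $l$.

So, with probability tending to one, either subroutine attaches all three inputs to a new hidden node. The only remaining call is at $y$, and it leaves $x$ and $z$ as leaves with a common neighbor. No edge then separates $\{x,y\}$ from $\{z,z'\}$, and final contractions cannot create one. ∎

### A.4 Proof of Theorem 5: Sample Complexity of CLGrouping on the HMM

**(i)** Choose $\lfloor(m-2)/6\rfloor$ disjoint blocks of six consecutive hidden nodes. Write one block as $g_0,\dots,g_5$, and include in it the leaves $x,y,z,z'$ attached to $g_1,g_2,g_3,g_4$ respectively.

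Replace the lengths of the edges $g_1g_2$ and $g_2y$ by coordinates $\alpha,t$, defined by
$$d(g_2,x)=\alpha+t,\qquad d(g_2,y)=\alpha-t.$$
Let $\mathcal R$ be the following box of parameters:

- the edges $g_1x$, $g_2g_3$, $g_3g_4$ have lengths in $[l,l+\gamma]$;
- the edges $g_0g_1$, $g_4g_5$, $g_3z$, $g_4z'$ have lengths in $[u-\gamma,u]$;
- $\alpha\in[2l+2\gamma,2l+3\gamma]$ and $|t|\le\gamma$.

On $\mathcal R$, the edge $g_1g_2$ has length in $[l,l+4\gamma]$, and $g_2y$ has length in $[2l+\gamma,2l+4\gamma]$. Both ranges lie in $[l,u]$. So the coordinates have density at least $c$ on $\mathcal R$.

*Step 1: disagreement gives a crossing.* On $\mathcal R$, both $x$ and $y$ are within distance $4l+6\gamma$ of the parent of $z$. Every leaf other than $x,y,z$ is at distance at least $u+l-\gamma=4l+7\gamma$ from that parent. Also $d_{zx},d_{zy}\le3u$. The same statements hold for $z'$.

On the event in Definition 4, the lightest edge at $z$ therefore goes to $x$ or $y$, and so does the lightest edge at $z'$. Both edges belong to the MST.

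Let $E$ be the event that $zx$ is ranked before $zy$, and let $E'$ be the corresponding event for $z'$. Let $F$ indicate that the parameters lie in $\mathcal R$ and exactly one of $E,E'$ occurs. On the event in Definition 4, $F=1$ gives a crossing. By Lemmas 2 and 10, it suffices to prove that $\mathbb EF\ge c/\sqrt n$.

*Step 2: uncertainty gives disagreement.* Fix all coordinates in $\mathcal R$ except $t$. Write $\mathbf x,\mathbf y,\mathbf z,\mathbf z'$ for the four columns. Since $d_{xy}=2\alpha$, the law of $(\mathbf x,\mathbf y)$ does not depend on $t$.

Given $(\mathbf x,\mathbf y)$, the rows of $(\mathbf z,\mathbf z')$ are independent bivariate Gaussians with a common covariance. Their correlation $r$ satisfies $|r|\le1-c$, because the covariance of the four variables ranges over a compact set of positive definite matrices.

Under this conditioning, $E$ depends only on $\mathbf z$, and $E'$ only on $\mathbf z'$. Let $\psi_t=\Pr_t(E\mid\mathbf x,\mathbf y)$, and let $\nu,\nu'$ be the conditional variances of the two indicators. By (T1),
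$$\Pr\nolimits_t(E\triangle E'\mid\mathbf x,\mathbf y)\ \ge\ \nu+\nu'-2|r|\sqrt{\nu\nu'}\ \ge\ c\,\psi_t(1-\psi_t).\tag{3}$$

*Step 3: uncertainty cannot be avoided.* The conditional law of $\mathbf z$ is $N(a_t\mathbf x+b_t\mathbf y,\ \tau_t^2I)$. The coefficients have uniformly bounded derivatives in $t$, and $\tau_t\ge c$. The Kullback-Leibler divergence between the laws at $t$ and $t'$ is therefore at most
$$C(t-t')^2\big(n+\|\mathbf x\|^2+\|\mathbf y\|^2\big).$$

By Markov's inequality and reliability, each of the following conditions on $(\mathbf x,\mathbf y)$ fails with probability at most $1/4$:
$$\|\mathbf x\|^2+\|\mathbf y\|^2\le8n,\qquad \psi_{-\gamma}\ge\tfrac34,\qquad\psi_{\gamma}\le\tfrac14 .$$
When all three hold, Pinsker's inequality shows that $t\mapsto\psi_t$ is $C\sqrt n$-Lipschitz. It must then lie in $[1/4,3/4]$ on a set of length at least $c/\sqrt n$. Hence
$$\mathbb E\int_{-\gamma}^{\gamma}\psi_t(1-\psi_t)\,dt\ge c/\sqrt n.$$
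Combining this with (3) and integrating over the other coordinates gives $\mathbb EF\ge c/\sqrt n$.

**(ii)** This is the case $w=2$ of the bound proved in Appendix A.7(i).

**(iii)** Work on $\mathcal G(\epsilon)$, where $\epsilon\le l/8$ and $u+4\epsilon<3l$. Suppose that disjoint edges $pq,p'q'$ of $\hat S$ have routes sharing an edge $f$. Name the endpoints so that $f$ separates $p,p'$ from $q,q'$. By Lemma 7, all distances among them are at most $2D_1$, so all are estimated to within $\epsilon$.

We use the cycle property: no edge on the MST path between two nodes is heavier than that pair. Up to symmetry, there are two ways for the two edges to be joined in $\hat S$.

If the path is $q,p,\dots,q',p'$, then $\hat d_{pq}\le\hat d_{qq'}$ and $\hat d_{p'q'}\le\hat d_{pp'}$. This contradicts $d_{pp'}+d_{qq'}\le d_{pq}+d_{p'q'}-2l$.

Otherwise the path is $q,p,\dots,p',q'$. By symmetry, assume that the parent $g$ of $q$ is no farther from $f$ than the parent of $q'$. The inequalities $\hat d_{pq}\le\hat d_{p'q}$ and $\hat d_{p'q'}\le\hat d_{pq'}$ give
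$$|d(g,p)-d(g,p')|\le2\epsilon.$$
The inequality $\hat d_{p'q'}\le\hat d_{qq'}$ gives $d(g,p')\le d(g,q)+2\epsilon\le u+2\epsilon$.

Thus $p$ and $p'$ are both at distance less than $3l$ from $g$, and hence within two hops. As they lie across $f$ from $g$, they share a parent. They must be the two leaves at one end of the HMM, and their edge lengths differ by at most $2\epsilon$. Such a pair exists with probability at most $8M\epsilon$.

Outside this event, any two routes that share an edge share an endpoint. A hidden node $h$ has degree three, so at least two routes contain it, and any two of these share an edge. Since $\hat S$ has no triangle, these routes have a unique common endpoint $v(h)$. Put $v(h)=h$ for leaves.

Every node between $h$ and $v(h)$ lies on all the routes through $h$, so it has the same image under $v$. By (★), $\hat S$ is a contraction.

The failure probability is at most $8M\epsilon+Cm^2e^{-cn\epsilon^2}$. Take $\epsilon=C\sqrt{\log(mn)/n}$. If this value is too large to be admissible, the claimed bound is trivial. ∎

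### A.5 Proof of Lemma 6: Correctness of Window Splitting

Fix an edge $pq$ of $S$. For $v\in V$, let $\pi(v)$ be the node of its route closest to $v$ in $T$. Then
$$d_{pv}-d_{qv}=2d(p,\pi(v))-d_{pq}.$$

By the width assumption, a scaffold edge with an endpoint outside $U$ has a route sharing no edge with that of $pq$. Its two endpoints therefore have the same image under $\pi$. Hence Step 3 gives each node the value of a node with the same image.

It follows that nodes with the same image receive values within $l/2$ of each other. Nodes with different images receive values at least $3l/2$ apart, in the order of their images along the route.

Every node of the route is the image of an observed node, since it is either observed or has a third branch. So Step 4 records exactly the splits of the edges on the route. Every edge of $T$ lies on some route, which completes the proof. ∎

### A.6 Proof of Lemma 7: Near-Ties Control the Width

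Map each node of $T$ to an observed node at the fewest hops. Adjacent nodes have images within distance $D_0$. Following a path in $T$, we obtain:
$$\text{every bipartition of }V\text{ is crossed by a pair at distance at most }D_0.\tag{4}$$
Apply (4) to the cut formed by deleting an edge $pq$ of $S_\varphi$. Minimality of the MST gives $\hat d_{pq}\le D_0+l+l/8$, and so $d_{pq}\le D_1$.

Now fix $h$. Write $r=r_h$, $R=\min r$ and $\epsilon=\epsilon_h$. For $j=1,\dots,w$, put
$$t_j=(2^{j+1}-2)\epsilon,\qquad N_j=\{v\in V:r(v)\le R+t_j\}.$$
Since $t_w<\Gamma_h$, these $w$ nested nonempty sets each have at most $w-1$ elements. So $N_j=N_{j+1}$ for some $j$. Call this set $N$.

The nodes of $N$ are within distance $\delta u+l\le D_1$ of $h$. All nodes compared below are within $2D_1$ of $h$, so their estimated distances have errors of at most $\epsilon$.

*Every route containing $h$ has an endpoint in $N$.* Let $pq$ be the scaffold edge, and let $v$ minimize $r$. We may assume that $v\notin\{p,q\}$, and that $v$ is on the side of $q$ when $pq$ is deleted. Then $pq$ is no heavier than $pv$, which gives
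$$r(p)+r(q)\le r(p)+R+2\epsilon.$$
Hence $q\in N_1\subseteq N$.

*The set $N$ is connected in $S_\varphi$.* Take distinct $p,p'\in N$, and let $g$ be the median of $h,p,p'$ in $T$. The routes along the scaffold path from $p$ to $p'$ form a walk from $p$ to $p'$. So some edge $qq'$ of that path has a route containing $g$. We have
$$d_{pp'}+\varphi_p+\varphi_{p'}=r(p)+r(p')-2d(h,g),$$
$$d_{qq'}+\varphi_q+\varphi_{q'}\ge r(q)+r(q')-2d(h,g).$$
The cycle property now gives $r(q)+r(q')\le2R+2t_j+2\epsilon=2R+t_{j+1}$. Since $r\ge R$, both $q$ and $q'$ lie in $N_{j+1}=N$. Induction on the length of the scaffold path shows that the whole path lies in $N$.

Thus $N$ has diameter at most $w-2$ in $S_\varphi$, and every endpoint of a route through $h$ is within one hop of $N$. Two routes that share an edge pass through a common node $h$. So the width is at most $w$.

For $w=2$, the set $N$ consists of the unique minimizer $v(h)$ of $r_h$, and $v(h)=h$ for observed $h$. If $g$ lies between $h$ and $v(h)$, then
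$$r_h(v(g))\le d(h,g)+r_g(v(g))\le d(h,g)+r_g(v(h))=r_h(v(h)).$$
So $v(g)=v(h)$, and (★) applies. ∎

### A.7 Proof of Theorem 8: Sample Complexity of $w$-Local Algorithms

**(i)** We first show that
$$\Pr(\Gamma_h\le s)\le Cs^{w-1}\qquad(s>0).\tag{5}$$
We may assume that $s<l/2$ and that $h$ is hidden. The event requires $w$ observed nodes, all within $D_1/l$ hops of $h$, whose values of $r_h$ differ by at most $s$. There are at most $C$ choices of these nodes.

Order them as $v_1,\dots,v_w$ by hop distance from $h$. The last edge on the path to $v_j$ lies on none of the earlier paths. Integrate over these last edges in the order $j=w,\dots,2$. Each constraint $|r_h(v_j)-r_h(v_1)|\le s$ contributes a factor of at most $2Ms$. This proves (5).

Given the lengths, $\epsilon_h$ is a maximum of at most $C$ errors. By (1) and (5),
$$\Pr(\Gamma_h\le2^{w+1}\epsilon_h)\le C\,\mathbb Ee^{-cn\Gamma_h^2}\le C\int_0^\infty ns\,e^{-cns^2}s^{w-1}\,ds\le Cn^{-(w-1)/2}.$$

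The tree has at most $2m$ nodes. So the hypotheses of Lemma 7 fail with probability at most $Cm\,n^{-(w-1)/2}+Cm^2e^{-cn}$. We may assume $m\le n^{(w-1)/2}$, in which case the first term absorbs the second.

When those hypotheses hold, the width is at most $w$. Pairs within $w$ hops have distance at most $wD_1$, so their errors are at most $l/8$. Lemma 6 then applies. For $w=2$, Lemma 7 also gives a contraction, which proves Theorem 5(ii).

**(ii)** *Construction.* Start with a path of observed nodes, the *spine*, containing $J=\lfloor m/(3w+2)\rfloor$ disjoint segments of $2w+1$ nodes.

In each segment, join the middle node $x_1$ to a new hidden node $h$, and attach observed leaves $x_2,\dots,x_w$ to $h$. Add two more observed leaves $z,z'$ according to an independent fair bit $\sigma$:

- if $\sigma=0$, attach both to $h$;
- if $\sigma=1$, attach both to a new hidden neighbor $h'$ of $h$.

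We call $\{x_1,\dots,x_w,z,z'\}$ a *gadget*. A segment with everything attached to it is a *block*. Leftover observed nodes extend the spine. Every such tree lies in $\mathcal T(w+2,1)$, and different bit strings give different trees. It suffices to bound the success probability averaged over the bits.

*Step 1: the scaffold.* On $\mathcal G(l/8)$, no edge $pq$ of $\hat S$ has an observed node $v$ inside its route. Indeed, $d_{pq}\le D_1$ and $d_{pv},d_{vq}\le d_{pq}-l$, so $pq$ would be the heaviest edge of a triangle.

Hence $\hat S$ equals the tree $S'$ formed by the spine and the MSTs of the individual gadgets. At a cost of $Cm^2e^{-cn}$ in probability, we may run the algorithm on $S'$.

Let $A_i$ be the event that the MST of gadget $i$ is the path
$$z,x_1,\dots,x_w,z'.$$
On $A_i$, the nodes $z,z'$ are $w+1$ hops apart, so the algorithm does not receive their distance.

*Step 2: what the algorithm knows.* For block $i$, let $\theta_i$ list the edge lengths of its segment and the distances
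$$a_j=d(h,x_j),\qquad b=d(h,z),\qquad b'=d(h,z').$$
Let $\Sigma_i$ be the covariance of its observed nodes, let $G_i$ be the Gram matrix of their columns, and put $Z_i=\sqrt n(G_i/n-\Sigma_i)$. Let $Y_i$ consist of $\theta_i$ and all entries of $Z_i$ except the one for $zz'$.

All entries of $\Sigma_i$ except the one for $zz'$ are functions of $\theta_i$, and these functions do not depend on $\sigma_i$. So $Y_i$ determines every exact and estimated distance in the block, apart from that of $zz'$.

Reveal to an observer:

- all lengths and columns of the spine;
- every pair $(Y_i,\mathbf 1_{A_i})$;
- everything about the blocks in which $A_i$ fails.

Two nodes within $w$ hops in $S'$ lie either both on the spine or in one block. The observer can therefore simulate the algorithm.

Given the spine's lengths and columns, the blocks are independent. By rotational invariance in $\mathbb R^n$, the conditional law of $(\sigma_i,Y_i,\mathbf 1_{A_i})$ depends on the spine only through the lengths and Gram matrix of segment $i$. These are functions of $Y_i$.

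Consequently, the unrevealed bits are independent under the observer's posterior, with marginals $\Pr(\sigma_i=\cdot\mid Y_i,A_i)$. The success probability is at most $\mathbb E\prod_i(1-F_i)$, where
$$F_i=\mathbf 1_{A_i}\min_{\sigma\in\{0,1\}}\Pr(\sigma_i=\sigma\mid Y_i,A_i).$$

Let $\mu_\sigma=\Pr(Y_i\in\cdot\,,\,A_i\mid\sigma_i=\sigma)$. Then $\mathbb EF_i$ is half the total mass of $\mu_0\wedge\mu_1$. By Lemma 10, it remains to show that this mass is at least $cn^{-(w-1)/2}$. We may assume that $n$ exceeds a large constant, since otherwise the stated bound is trivial.

*Step 3: the two laws overlap.* Drop the index $i$. Let $\Theta$ be the set of $\theta$ with segment lengths in $[l,u]$ and
$$a_j\in[l,l+\gamma],\qquad|a_j-a_1|\le n^{-1/2},\qquad b,b'\in[u-\gamma,u].$$
Its volume is at least $cn^{-(w-1)/2}$. If $\sigma=0$, then $\theta$ has density at least $c$ on $\Theta$.

If $\sigma=1$, we also restrict $\beta=d(h,h')$ to $[l,l+\gamma]$. The edge lengths $b-\beta$ and $b'-\beta$ then lie in $[l,u]$. So $(\theta,\beta)$ has density at least $c$ on $\Theta\times[l,l+\gamma]$.

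For these parameters, the distances in the gadget fall into three ranges:

- among the $x_j$, at most $2l+2\gamma$;
- from $z$ or $z'$ to an $x_j$, within $\gamma$ of $u+l$;
- from $z$ to $z'$, at least $2u-2l-4\gamma=u+l+4\gamma$.

The ranges are separated by positive constants. Within each of the families $\{x_jx_k\}$, $\{zx_j\}$ and $\{z'x_j\}$, distances differ by at most $4/\sqrt n$.

Put $L=e^{3u}+6$. Let $\mathcal Q$ be the box of symmetric matrices whose entries lie in $[L,L+1]$ on the edges of the path $z,x_1,\dots,x_w,z'$, and in $[0,1]$ elsewhere. For $Z\in\mathcal Q$ and $p,q$ in the gadget,
$$\hat d_{pq}=d_{pq}+\frac{\tfrac12(Z_{pp}+Z_{qq})-e^{d_{pq}}Z_{pq}}{\sqrt n}+O(1/n).$$
Since $d_{pq}\le3u$, the path edges come first within each family for large $n$. Kruskal's algorithm then selects exactly this path. Thus $Z\in\mathcal Q$ implies $A$.

In law, $Z=\Sigma^{1/2}Z_0\Sigma^{1/2}$, with $Z_0$ as in (T3). So $Z$ is within $o(1)$ of a Gaussian law in total variation, uniformly in the parameters. As $\Sigma$ ranges over a compact set of positive definite matrices, these Gaussian laws have density at least $c$ on $\mathcal Q$.

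Integrate out $Z_{zz'}$, and also $\beta$ when $\sigma=1$. Let $\mathcal Q'$ be the resulting projection of $\mathcal Q$, which has volume one. For both values of $\sigma$ we obtain
$$\mu_\sigma\ \ge\ c\,\mathrm{Leb}|_{\Theta\times\mathcal Q'}-\xi_\sigma ,$$
where $\xi_\sigma$ is a nonnegative measure of mass $o(1)\,\mathrm{vol}(\Theta)$. Hence $\mu_0\wedge\mu_1$ has mass at least $(c-o(1))\,\mathrm{vol}(\Theta)$, as required. ∎

### A.8 Proof of Theorem 9: Sample Complexity with Offsets

**(i)** For $w$ fixed observed nodes, the values of $r_h$ are independent and uniform on intervals of length $\varphi_0$. They lie within $s$ of each other with probability at most $(2s/\varphi_0)^{w-1}$. So (5) holds. The offsets are independent of the samples, and the rest of Appendix A.7(i) applies after conditioning on them.

**(ii)** Work on $\mathcal G(\epsilon)$ with $\epsilon=\lambda/11$. In a close triple $(i,j,k)$, both $j$ and $k$ are within distance $4D_1+4l\le D$ of $i$. Thus (2) excludes at most $K^2$ intervals of length $2\lambda$. Their total length is at most $l/4$, so a valid $\varphi_i$ exists.

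Listing the close pairs takes time $O(m^2)$, and each offset then takes constant time. By antisymmetry in $i$ and $j$, the final offsets satisfy (2) for every close triple.

Let $h$ be hidden, and let $i,j$ give the two smallest values of $r_h$. Suppose that these values differ by less than $l/2$. Then both nodes are within distance $D_1$ of $h$.

Since $h$ has degree at least three, some branch of $T$ at $h$ contains neither $i$ nor $j$. Applying (4) to that branch gives an observed node $k$ in it with $d(h,k)\le D_0$. The triple $(i,j,k)$ is close, and
$$r_h(i)-r_h(j)=d_{ik}-d_{jk}+\varphi_i-\varphi_j.$$
By (2), $\Gamma_h\ge\lambda-2\epsilon=9\epsilon$.

In all other cases $\Gamma_h=l/2$. Hence $\Gamma_h>8\epsilon_h$ at every node, and Lemmas 7 and 6 with $w=2$ complete the proof. ∎
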